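# How Many Changepoints Identify a Linear Relation with Unknown Error Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear relation between $p$ inputs and $q$ outputs, all measured with error, cannot in general be estimated if the error covariance matrix is unknown. We show that changepoints in the relation can replace knowledge of this matrix, and we determine exactly how many are needed. Let the coefficients pass through $K$ regimes, with lengths proportional to the sample size $n$, while the error covariance stays constant. Put $d=p+q$ and $K^*=\max\{d(d+1)/(q(q+1)),\,(2d-1)/q\}$. If $K>K^*$, then for every bounded non-degenerate design and almost all coefficients, a spectral estimator recovers the number and relative positions of the changes. It also estimates the covariance and all coefficients at the rate $n^{-1/2}$. The errors are assumed to have more than four moments and to be strongly mixing at a sufficient rate. If $K\le K^*$, no estimator is consistent in this generality, even with known changepoints and independent errors. For one input and one output, three changepoints therefore suffice and two do not. Finally, let $q=1$, let $K>K^*$ be known, and let the changes be $\delta_n\le1$ times a bounded random vector with a density. Then the covariance can be estimated consistently, uniformly over designs, if and only if $n^{1/4}\delta_n\to\infty$. In that case the minimax rates are $1/(\delta_n^2\sqrt n)$ for the covariance and $1/(\delta_n\sqrt n)$ for the coefficients.

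## 1. Introduction and main aims

In an *errors-in-variables* model, a linear relation holds between quantities that are seen only through noisy measurements. Total least squares estimates the relation when the error covariance matrix is known up to a scalar (Gleser, 1981). Pešta (2019) used the smallest eigenvalues behind this method to test for a *changepoint* in the relation, allowing a fixed design and dependent errors of unspecified distribution. His tests need no tuning, but they still need the covariance matrix up to a scalar. He explains this requirement by a theorem of Nussbaum (1977): if the matrix is unrestricted, the coefficients have no strongly consistent estimator.

That theorem concerns a relation which does not change. Our *main goal* is to decide whether the obstruction survives when the relation does change. It disappears once the number $K$ of regimes exceeds

$$
K^*=\max\Big\{\frac{d(d+1)}{q(q+1)},\ \frac{2d-1}{q}\Big\},\qquad d=p+q, \tag{1.1}
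$$

where $p$ and $q$ are the numbers of inputs and outputs. Above this threshold, for every bounded non-degenerate design and almost all coefficients, the data determine the changepoints, the coefficients and a constant but *completely unknown* error covariance. At or below the threshold, no procedure has this property. For a single output we also find how large randomly chosen changes must be, together with the optimal rates.

Earlier ways of avoiding replicates and external instruments take their information from the unobserved inputs, or restrict the errors.

- Reiersøl (1950) and Ben-Moshe (2021) use non-normality of the inputs together with independence assumptions.
- Wald (1940), Rigobon (2003) and Rothenhäusler et al. (2019) keep the relation fixed and use shifts in the mean or variance of the inputs. Kukush et al. (2007) use a changepoint in the inputs in the same spirit.
- Factor analysis requires a diagonal covariance. Its generic identification bound is due to Bekker and ten Berge (1997).
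- In array processing, Paulraj and Kailath (1986) remove an unknown noise covariance by subtracting two covariance matrices, and then rely on the known geometry of the array.

Here the information comes from the changes in the relation. Only second moments are used, and those of the inputs may stay constant or vary over time.

Two geometric results are close to our identification argument. Its linearization asks whether given subspaces lie on a common quadric, which Carlini et al. (2012) settled for generic subspaces. We borrow their device of counting quadrics rank by rank. For $p=q=1$, our moment equations are those of planar satellite positioning, for which Boutin and Kemper (2023) prove uniqueness at almost all receiver positions. The additional step here is a rank-preserving reduction of the non-linear problem to quadrics. It gives *global* uniqueness, in all dimensions and for *every* design. We know of no earlier determination of the threshold (1.1) for this model, or of the statistical results that accompany it.

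### 1.1. Outline

Section 2 describes the model. The assumptions and the identification threshold are in Section 3. Section 4 constructs the estimators, applies them to the tests of Pešta (2019), and gives the impossibility theorem. Small changes are studied in Section 5. Section 6 works out the calibration of one device against another, and Section 7 concludes. All proofs are collected in Appendix A.

## 2. Changepoints in errors-in-variables

We observe column vectors $X_i\in\mathbb R^p$ and $Y_i\in\mathbb R^q$ such that

$$
X_i=Z_i+\Theta_i,\qquad Y_i=\beta_j^\top Z_i+\varepsilon_i,\qquad \tau_{j-1}<i\le\tau_j,\quad j=1,\dots,K. \tag{$\mathcal M$}
$$

The *design points* $Z_i$ are unknown constants and $\beta_j\in\mathbb R^{p\times q}$. The changepoints are $\tau_j=[n\zeta_j]$ with $0=\zeta_0<\dots<\zeta_K=1$. The design and the errors may form triangular arrays. Write $W_i=(X_i^\top,Y_i^\top)^\top$, $e_i=(\Theta_i^\top,\varepsilon_i^\top)^\top$ and $\boldsymbol\beta=(\beta_1,\dots,\beta_K)$. Define

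$$
B(\beta)=\begin{pmatrix}I_p\\ \beta^\top\end{pmatrix},\qquad V(\beta)=\begin{pmatrix}-\beta\\ I_q\end{pmatrix},\qquad A(\beta,\Delta)=B(\beta)\Delta B(\beta)^\top ,
$$

and abbreviate $B_j=B(\beta_j)$, $V_j=V(\beta_j)$. In regime $j$ we have $W_i=B_jZ_i+e_i$, and $V_j^\top B_j=0$.

For an interval $I$ of indices, put

$$
S_I=\sum_{i\in I}W_iW_i^\top,\qquad \Delta_I=\frac1{|I|}\sum_{i\in I}Z_iZ_i^\top .
$$

A $d\times d$ matrix $D$ is split into blocks $D_{11},D_{12},D_{21},D_{22}$ according to $d=p+q$. Matrix norms are spectral norms. "Almost every" and "null" refer to Lebesgue measure. Intercepts and exactly measured regressors are treated in Remark 4.4.

## 3. Spectral identification

### 3.1. Assumptions

The *design assumption* extends that of Pešta (2019) to several regimes.

**Assumption D.** The $Z_i$ are uniformly bounded. For all $0\le s<t\le1$, the matrix $\Delta_{([ns],[nt]]}$ converges to a positive definite limit.

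The limit may depend on $s$ and $t$, so trends and jumps in the design are allowed. In particular, a change in the second moments of the data need not be a change in the relation.

For the *error assumption*, let $\alpha(k)$ be the supremum of $|\mathsf P(F\cap G)-\mathsf P(F)\mathsf P(G)|$ over all $n$ and $m$, all $F\in\sigma(e_i:i\le m)$ and all $G\in\sigma(e_i:i\ge m+k)$.

**Assumption E.** The $e_i$ have mean zero and a common positive definite covariance matrix $\Sigma$. For some $\omega>0$,
$$
\sup_{n,i}\mathsf E\|e_i\|^{4+\omega}<\infty\qquad\text{and}\qquad\sum_{k\ge1}\alpha(k)^{\omega/(4+\omega)}<\infty .
$$

Nothing is known about $\Sigma$, and the errors need not be stationary. The mixing coefficients must decay somewhat faster than in Pešta (2019).

### 3.2. The threshold

Let $\Omega$ be the set of all $\theta=(\Sigma,\boldsymbol\beta,\boldsymbol\Delta)$, where $\boldsymbol\Delta=(\Delta_1,\dots,\Delta_K)$ and the matrices $\Sigma$ and $\Delta_j$ are positive definite. The second moments of the $K$ regimes are

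$$
\Phi(\theta)=(\Sigma+A_1,\dots,\Sigma+A_K),\qquad A_j=A(\beta_j,\Delta_j).
$$

Let $\mathcal C$ be the set of positive semidefinite $d\times d$ matrices of rank at most $p$. Another covariance $\Sigma+D$ can explain the same moments only if

$$
A_j-D\in\mathcal C\qquad\text{for all }j=1,\dots,K. \tag{3.1}
$$

**Theorem 3.1 (Threshold).**

(i) *Let $K>K^*$. For every $\boldsymbol\Delta$ and almost every $\boldsymbol\beta$, the only symmetric solution of (3.1) is $D=0$. Hence $\Phi(\theta)$ determines $\theta$, whatever $\Sigma$ is.*

(ii) *Let $K=K^*$. For almost every $\boldsymbol\beta$ and all $\Sigma,\boldsymbol\Delta$, the point $\theta$ is isolated in $\Phi^{-1}(\Phi(\theta))$. However, there is a diffeomorphism $\psi$ between non-empty open subsets of $\Omega$ that satisfies $\Phi\circ\psi=\Phi$ and alters every $\beta_j$.*

(iii) *Let $K<K^*$. For almost every $\boldsymbol\beta$ and all $\Sigma,\boldsymbol\Delta$, a neighbourhood of $\theta$ has smooth coordinates $(x,t)$, with $t$ real, in which $\Phi$ does not depend on $t$ while $t\mapsto\boldsymbol\beta(x,t)$ is injective.*

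The first term in (1.1) attains the maximum when $p>q$, and the second when $p\le q$. The smallest sufficient number of regimes is thus as follows.

| Dimensions | Regimes needed |
|---|---|
| $q\ge2p$ | $3$ |
| $p\le q<2p$ | $4$ |
| $q<p$ | $[d(d+1)/(q(q+1))]+1$ |

A single changepoint is never enough. With one output, the required number of changepoints is $(p+1)(p+2)/2$.

The first term in (1.1) compares the number of unknowns in $\Sigma$ with the number of equations supplied by each regime. This count alone can give the wrong answer. For $p=1$ and $q=3$, two regimes give twelve equations for ten unknowns, yet a continuum of solutions remains.

## 4. Estimation without knowledge of the errors

### 4.1. Estimators

Let $\rho(M)$ be the distance from a symmetric matrix $M$ to $\mathcal C$. By Weyl's inequality, it is the largest absolute value among the $q$ *smallest eigenvalues* of $M$. For a positive semidefinite $\Gamma$ and cuts $0=k_0<k_1<\dots<k_L=n$, define

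$$
\mathscr Q_n(\Gamma;k_1,\dots,k_{L-1})=\frac1n\,\max_{1\le l\le L}\ \max_{I\subseteq(k_{l-1},k_l]}\ \rho\big(S_I-|I|\,\Gamma\big), \tag{4.1}
$$

where $I$ runs over intervals. Asking for a fit on all subintervals, with as few cuts as possible, is an idea from multiscale segmentation (Frick et al., 2014).

Let $\hat K$ be the least $L$ for which the minimum of (4.1) is at most $n^{-1/3}$. Let $(\hat\Sigma,\hat\tau_1,\dots,\hat\tau_{L-1})$ be a measurable minimizer for $L=\hat K$. If $K$ is known, take $L=K$; no cut-off is then needed. With $J_j$ the middle third of $(\hat\tau_{j-1},\hat\tau_j]$, put

$$
\hat\beta_j=\big(S_{J_j}-|J_j|\hat\Sigma\big)_{11}^{-1}\,\big(S_{J_j}-|J_j|\hat\Sigma\big)_{12},
$$

or zero if the inverse does not exist.

The changepoints can then be refitted one at a time, as in Bai (1997). Set
$$
\hat H_j=V(\hat\beta_j)V(\hat\beta_j)^\top-V(\hat\beta_{j+1})V(\hat\beta_{j+1})^\top .
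$$
Let $\check\tau_j$ minimize $\operatorname{tr}\{\hat H_j(S_{(0,k]}-k\hat\Sigma)\}$ over all $k$ between the midpoints of the $j$th and $(j+1)$th fitted segments. Only this last step uses a *changepoint assumption*.

**Assumption C.** There are $c_0>0$ and $m_0$ with the following property. If an interval $I$ with $|I|\ge m_0$ is a final part of regime $j$ or an initial part of regime $j+1$, then $\sum_{i\in I}\|(\beta_{j+1}-\beta_j)^\top Z_i\|^2\ge c_0|I|$.

**Theorem 4.1 (Above the threshold).** *Let $(\mathcal M)$ hold with $K>K^*$, and let the design satisfy Assumption D. There is a null set $\mathcal E$, depending only on the design and the $\zeta_j$, such that for all $\boldsymbol\beta\notin\mathcal E$ and all errors satisfying Assumption E,*
$$
\mathsf P(\hat K=K)\to1,\qquad \hat\tau_j/n\xrightarrow{\mathsf P}\zeta_j,\qquad \|\hat\Sigma-\Sigma\|+\max_j\|\hat\beta_j-\beta_j\|=O_{\mathsf P}(n^{-1/2}).
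$$
*If Assumption C holds as well, then $\check\tau_j-\tau_j=O_{\mathsf P}(1)$.*

### 4.2. Detection with an estimated covariance

The self-normalized statistics $\mathscr S_n$ and $\mathscr T_n$ of Pešta (2019) are built from contrasts of smallest eigenvalues. The error in $\hat\Sigma$ perturbs these eigenvalues as much as their own fluctuations do, but it cancels from the contrasts.

**Corollary 4.2 (Plug-in principle).** *Let $q=1$ and let $\hat\Sigma$ be as in Theorem 4.1. Consider a sample of size $m$ proportional to $n$ that has the same $\Sigma$, contains no change, and satisfies Assumptions D and E. It need not be independent of $\hat\Sigma$. For this sample put $\lambda_k(\Gamma)=\lambda_{\min}(\Gamma^{-1}S_{(0,k]})$. Then*
$$
\max_{1\le i\le k\le m}\Big|\Big\{\lambda_i(\hat\Sigma)-\frac ik\lambda_k(\hat\Sigma)\Big\}-\Big\{\lambda_i(\Sigma)-\frac ik\lambda_k(\Sigma)\Big\}\Big|=o_{\mathsf P}(\sqrt n),
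$$
*and the same holds in reversed time.*

Hence, whenever his spectral weak invariance principle holds for the true covariance, both tests can be run with $\hat\Sigma$ and the *same asymptotic critical values*.

### 4.3. Impossibility

Theorem 3.1 concerns second moments only, so other features of the data might still help when $K\le K^*$. The usual way to exclude this is to draw the design from a normal law, but such a design violates the boundedness in Assumption D. Instead, we write normal data as an exact mixture of models with finitely valued designs.

**Theorem 4.3 (At or below the threshold).** *Let $K\le K^*$, and let $K$ and the changepoints be known. For every sequence of estimators of $\boldsymbol\beta$, there are a design satisfying Assumption D and a set of $\boldsymbol\beta$ of positive measure with the following property. At each point of the set, the estimators are inconsistent for some independent, absolutely continuous errors satisfying Assumption E.*

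**Remark 4.4 (Intercept, fixed regressors and partial knowledge).** An intercept or other exactly measured regressors can be appended to $Z_i$ and $X_i$, with the corresponding rows and columns of $\Sigma$, $D$ and $\Gamma$ set to zero. Theorems 3.1(i) and 4.1 then hold with the same $K^*$, where $p$ counts only the error-prone inputs.

If $q=1$ and $\Sigma$, $D$ and $\Gamma$ are restricted to a known linear space, the same two statements hold as soon as $K$ exceeds the dimension of that space. For a diagonal $\Sigma$, for instance, $p+1$ changepoints suffice.

## 5. Local changes

Let $q=1$, so that $K^*=(p+1)(p+2)/2$. Let $K>K^*$ be known, and suppose that

$$
\beta_j=\beta_0+\delta_nb_j,\qquad 0<\delta_n\le1 ,
$$

with $\beta_0$ fixed. The exceptional set in Theorem 4.1 moves with the design. To obtain a statement that is *uniform over designs*, we let $b=(b_1,\dots,b_K)$ be random. Its law $\pi$ is fixed and has a compactly supported density on $\mathbb R^{Kp}$.

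Fix $\omega>0$ and $\Lambda<\infty$, and put $h_0=\min_j(\zeta_j-\zeta_{j-1})/(10K)$. Let $\mathcal P_n$ consist of all joint laws of $b$ and the data under $(\mathcal M)$ such that:

- the design and $\Sigma$ do not depend on $b$;
- $\|Z_i\|\le\Lambda$, and $\lambda_{\min}(\Delta_I)\ge1/\Lambda$ whenever $|I|\ge h_0n$;
- given $b$, Assumption E holds, with its moment bound and its mixing sum at most $\Lambda$.

**Theorem 5.1 (Minimax rates).** *In this setting put $r_n=1/(\delta_n^2\sqrt n)$.*

(i) *If $r_n\to0$, then uniformly over $\mathcal P_n$,*
$$
\|\hat\Sigma-\Sigma\|=O_{\mathsf P}(r_n),\qquad \max_j\|\hat\beta_j-\beta_j\|=O_{\mathsf P}(\delta_nr_n).
$$

(ii) *If $\Lambda$ is large enough, there is $c>0$ such that all estimators $\tilde\Sigma$ and $\tilde\beta_j$ satisfy*
$$
\liminf_{n\to\infty}\ \sup_{\mathcal P_n}\ \mathsf P\big(\|\tilde\Sigma-\Sigma\|\ge c\min(1,r_n)\big)\ge\tfrac14,
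$$
$$
\liminf_{n\to\infty}\ \sup_{\mathcal P_n}\ \mathsf P\big(\|\tilde\beta_j-\beta_j\|\ge c\,\delta_n\min(1,r_n)\big)\ge\tfrac14 .
$$

The estimators in (i) are those of Section 4.1 with $L=K$. They do not use $\delta_n$, $\beta_0$, $\pi$, $\Lambda$ or the changepoints, whereas the estimators in (ii) may use all of these.

## 6. Application: Calibration

Let one device be compared with another, so that $p=q=1$. Suppose that the gain of the second device takes $K$ unknown values in turn while the error covariance stays fixed. Write $C_j=\Sigma+A_j$. The equation $\det(C_j-\Sigma)=0$ reads

$$
\det C_j=\Sigma_{22}C_{j,11}-2\Sigma_{12}C_{j,12}+\Sigma_{11}C_{j,22}-\det\Sigma .
$$

If four of the $C_j$ are affinely independent, this is a non-singular *linear system* for the three entries of $\Sigma$ and its determinant. It is the linear positioning formula of Boutin and Kemper (2023) in other coordinates.

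With three regimes, the proof of Theorem 3.1(ii) gives a non-zero solution of (3.1) whenever the slopes are distinct and one of the numbers

$$
\frac{|\beta_2-\beta_3|}{\sqrt{\Delta_1}},\qquad\frac{|\beta_3-\beta_1|}{\sqrt{\Delta_2}},\qquad\frac{|\beta_1-\beta_2|}{\sqrt{\Delta_3}}
$$

exceeds the sum of the other two.

The exceptional set in Theorem 3.1(i) cannot be removed for any $K$. If $\beta_j=1/\Delta_j$ for all $j$, then the slopes $\beta_j$ with $\Sigma=\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$ and the slopes $-\beta_j$ with $\Sigma=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ give the same second moments.

## 7. Conclusions

Changes in a linear relation carry information about the measurement errors. If the error covariance is constant, more than $K^*$ regimes are necessary and sufficient for estimating the relation for every design satisfying Assumption D and almost all coefficients. The covariance is then estimated accurately enough to serve in the existing self-normalized tests.

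Two matters are not settled here. The minimax result for small changes covers one output only. Also, the criterion (4.1) is not convex, and we make no claim about minimizing it efficiently when $d$ is large.

## Appendix A. Proofs

The letters $c$ and $C$ denote positive constants that may change between lines, and $N=d(d+1)/2$.

We use the following facts on semialgebraic sets (Bochnak et al., 1998). Dimension does not increase under semialgebraic maps or under closure. The dimension of a set is at most that of its projection plus the largest dimension of a fibre. The frontier $\overline S\setminus S$ has smaller dimension than $S$. A set of less than full dimension is null. A negative bound on a dimension means that the set is empty.

For $1\le r\le d$, put
$$
\kappa_r=\frac{h(2q-h+1)}2,\qquad\text{where }h=\min\{q,\lceil r/2\rceil\}.
$$
The first lemma is the classical count of linear spaces on a quadric; compare Carlini et al. (2012, Lemma 2.3).

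**Lemma A.1.** *If $Q$ is a symmetric $d\times d$ matrix of rank $r\ge1$, then $\{\gamma\in\mathbb R^{p\times q}:V(\gamma)^\top QV(\gamma)=0\}$ has dimension at most $pq-\kappa_r$.*

*Proof.* The map $(\gamma,G)\mapsto V(\gamma)G$, with $G$ an invertible $q\times q$ matrix, is injective. It therefore suffices to show that $\{F\in\mathbb R^{d\times q}:F^\top QF=0\}$ has codimension at least $\kappa_r$.

In suitable coordinates, $Q=\operatorname{diag}(Q_1,0)$ with $Q_1$ invertible of size $r$. The condition then involves only the first $r$ rows $F_1$ of $F$. Let $k$ be the rank of $F_1$. The column space of $F_1$ lies in its own $Q_1$-orthogonal complement, so $k\le\min(q,[r/2])$.

A choice of $k$ independent columns of $F_1$ forms a matrix $H$ with $H^\top Q_1H=0$. The map $H\mapsto H^\top Q_1H$ into symmetric matrices is a submersion at matrices of rank $k$. Such $H$ thus form a set of dimension at most $rk-k(k+1)/2$. The remaining columns contribute $k(q-k)$ parameters. The codimension is therefore at least
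$$
(r-k)(q-k)+k(k+1)/2 .
$$
When $k$ is raised by one within its range, this number falls by $q+r-3k-2\ge1$. At $k=\min(q,[r/2])$ it equals $\kappa_r$. ∎

The next lemma transfers this count to the non-linear problem.

**Lemma A.2.** *If $\Delta$ is positive definite and $D$ is symmetric of rank $r\ge1$, then $\{\beta:A(\beta,\Delta)-D\in\mathcal C\}$ has dimension at most $pq-\kappa_r$.*

*Proof.* The set is empty unless $\Delta-D_{11}$ is positive semidefinite. Let $R$ be the symmetric square root of this matrix; it may be singular.

For $\beta$ in the set, write $A(\beta,\Delta)-D=GG^\top$ with $G$ of size $d\times p$. By the polar decomposition, we may multiply $G$ on the right by an orthogonal matrix so that its upper block is $R$. Call its lower block $\gamma^\top$. Then
$$
\Delta\beta-D_{12}=R\gamma,\qquad \beta^\top\Delta\beta-D_{22}=\gamma^\top\gamma .
$$
By the first equation, $\beta=\Delta^{-1}(R\gamma+D_{12})$ is an affine function of $\gamma$. The second equation becomes $V(-\gamma)^\top QV(-\gamma)=0$, where
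$$
Q=\operatorname{diag}(I_p,D_{22})-(R,\,D_{12})^\top\Delta^{-1}(R,\,D_{12}).
$$
Now consider the matrix
$$
\begin{pmatrix}\Delta&R&D_{12}\\ R&I_p&0\\ D_{21}&0&D_{22}\end{pmatrix}.
$$
The Schur complement of its block $\Delta$ is $Q$, and the Schur complement of its block $I_p$ is $D$. Hence $\operatorname{rank}Q=\operatorname{rank}D=r$, and Lemma A.1 applies. ∎

### Proof of Theorem 3.1

*Part (i).* Symmetric matrices of rank $r$ form a set of dimension $m_r=r(2d-r+1)/2$. We claim that
$$
m_r\le K^*\kappa_r,\qquad 1\le r\le d. \tag{A.1}
$$
Note that $m_s\le N$ for every integer $s$. For $r\ge2q$ this gives (A.1), since $\kappa_r=q(q+1)/2$.

For $r<2q$, let $h=\lceil r/2\rceil$. Since $r\le2h\le d+1$, we have $m_r\le m_{2h}$, and so
$$
\frac{m_r}{\kappa_r}\le\phi(h):=\frac{2(2d-2h+1)}{2q-h+1}.
$$
The function $\phi$ is monotone on $[1,q]$. Its end values are $\phi(1)=(2d-1)/q$ and $\phi(q)=2m_{2q}/(q(q+1))$, and both are at most $K^*$. This proves (A.1).

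Fix $\boldsymbol\Delta$. By Lemma A.2, the pairs $(D,\boldsymbol\beta)$ that satisfy (3.1) with $\operatorname{rank}D=r$ form a semialgebraic set of dimension at most $m_r+K(pq-\kappa_r)$. For $K>K^*$ this is less than $Kpq$. The projection of this set to the coordinate $\boldsymbol\beta$ is therefore null, for every $r\ge1$. Once $\Sigma$ is determined, each $A_j$ determines $\Delta_j$ and $\beta_j$. This proves (i).

*The differential of $\Phi$.* Put
$$
\mathcal N(\boldsymbol\beta)=\{D=D^\top:\ V_j^\top DV_j=0\text{ for all }j\}.
$$
Repeat the preceding count with Lemma A.1 and the normalization $\|D\|=1$, which replaces $m_r$ by $m_r-1$. This gives
$$
\mathcal N(\boldsymbol\beta)=\{0\}\ \text{ for almost every }\boldsymbol\beta,\qquad\text{if }K\ge K^*. \tag{A.2}
$$

The map $(\beta,\Delta)\mapsto A(\beta,\Delta)$ is an immersion. Its derivative satisfies $\dot AV=B\Delta\dot\beta$, and hence $V^\top\dot AV=0$. Comparing dimensions shows that its tangent space is exactly $\{T=T^\top:V^\top TV=0\}$. Consequently, the kernel of $d\Phi$ is isomorphic to $\mathcal N(\boldsymbol\beta)$ through $\dot\Sigma=D$. The kernel vector belonging to $D$ satisfies
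$$
B_j\Delta_j\dot\beta_j=-DV_j. \tag{A.3}
$$
Below, $H_j$ denotes the column space of $B_j$. If $p\le q$, then for almost every $\boldsymbol\beta$ the spaces $H_j$ meet pairwise only in zero.

*Part (iii).* We find $D\in\mathcal N(\boldsymbol\beta)$ with $DV_j\ne0$ for some $j$. If a vector $a\ne0$ is orthogonal to the columns of all the $V_j$, take $D=av^\top+va^\top$ with $v$ a column of $V_1$. Otherwise, any non-zero element of $\mathcal N(\boldsymbol\beta)$ will do.

If $Kq(q+1)/2<N$, such an element exists by counting equations. In the remaining case, $p\le q$ and $K<(2d-1)/q<4$.

- If $K\le2$, take $D=av^\top+va^\top$ with non-zero $a\in H_1$ and $v\in H_K$.
- If $K=3$, then $q\le2p-2$, so $3p-d\ge2$. There are thus two independent relations $a_1+a_2+a_3=0$ and $v_1+v_2+v_3=0$ with $a_j,v_j\in H_j$. Since the $H_j$ meet pairwise in zero, the vectors $a_1,v_1,a_2,v_2$ are independent. The quadratic form
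$$
x\mapsto(a_1^\top x)(v_2^\top x)-(v_1^\top x)(a_2^\top x)
$$
is then non-zero, and it vanishes on the column spaces of $V_1$, $V_2$ and $V_3$.

The dimension of $\mathcal N(\boldsymbol\beta)$ is minimal on an open set of full measure, and there $\Phi$ has constant rank. The rank theorem gives coordinates $(x,t)$ in which $\Phi$ is free of $t$ and $\partial/\partial t$ at $\theta$ is the kernel vector just found. By (A.3), some entry of $\boldsymbol\beta$ has a non-zero derivative in $t$ near $\theta$. This proves (iii).

*Part (ii).* By (A.2), $d\Phi$ is injective for almost every $\boldsymbol\beta$, so $\theta$ is isolated in its fibre. Since $K^*$ is now an integer, two cases remain for the construction of $\psi$.

*Case 1: $p>q$ and $Kq(q+1)/2=N$.* Here the domain and the target of $\Phi$ both have dimension $KN$. Put
$$
J=\operatorname{diag}(I_p,-I_q),\qquad A_0=\operatorname{diag}(I_q,2I_{p-q},0_q),\qquad A_0'=A_0-J=\operatorname{diag}(0_q,I_{p-q},I_q).
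$$
For matrices $g_j$ in the group $\{g:g^\top Jg=J\}$, let $A_j=g_j^\top A_0g_j$ and $A_j'=g_j^\top A_0'g_j$. These are positive semidefinite of rank $p$, have different kernels, and satisfy $A_j-A_j'=J$.

Each kernel has the form $g_j^{-1}U$ for a coordinate subspace $U$ of dimension $q$. The Lie algebra of the group consists of $J$ times the skew-symmetric matrices, and so it realizes every linear map from $U$ to $U^\perp$. Therefore $g\mapsto g^{-1}U$ is a submersion into the Grassmannian, and preimages of null sets are null.

By (A.2), we can thus choose the $g_j$ so that $A_j=A(\beta_j,\Delta_j)$ and $A_j'=A(\beta_j',\Delta_j')$ with $\mathcal N(\boldsymbol\beta)=\mathcal N(\boldsymbol\beta')=\{0\}$. Taking $\Sigma=2I_d$ and $\Sigma'=2I_d+J$ gives $\Phi(\theta)=\Phi(\theta')$. At both points $\Phi$ is a local diffeomorphism. Composing $\Phi$ near $\theta$ with its local inverse near $\theta'$ yields $\psi$.

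*Case 2: $K=3$ and $q=2p-1$.* Here $d=3p-1$. On an open set of $\boldsymbol\beta$ of full measure, the $H_j$ span $\mathbb R^d$ and meet pairwise in zero. Up to scale, there is then exactly one relation
$$
u_1+u_2+u_3=0,\qquad u_j=B_jz_j ,
$$
and locally it can be chosen smoothly in $\boldsymbol\beta$. The $u_j$ are pairwise independent and span a plane $\Pi$. Put $s_j=z_j^\top\Delta_j^{-1}z_j$. Then $A_j-u_ju_j^\top/s_j$ is positive semidefinite of rank $p-1$.

Let $\langle\cdot,\cdot\rangle$ be the symmetric bilinear form on $\Pi$ with $\langle u_j,u_j\rangle=s_j$ for $j=1,2,3$. Restrict attention to the non-empty open set where $\sqrt{s_1}>\sqrt{s_2}+\sqrt{s_3}$. There the triangle inequality fails, so the form is indefinite. Choose $w_j\in\Pi$ with $\langle w_j,u_j\rangle=0$ and $\langle w_j,w_j\rangle=-1$. The matrix
$$
D=u_ju_j^\top/s_j-w_jw_j^\top
$$
is the inverse of the form, written in an orthogonal basis of $\Pi$. It therefore does not depend on $j$.

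Since $\Pi\not\subseteq H_j$, we have $w_j\notin H_j$. Hence
$$
A_j-D=(A_j-u_ju_j^\top/s_j)+w_jw_j^\top
$$
is positive semidefinite of rank $p$, and its column space differs from $H_j$.

The construction commutes with a simultaneous congruence of the $A_j$. After a congruence close to the identity, the upper left blocks of all the $A_j-D$ are invertible, so $A_j-D=A(\beta_j',\Delta_j')$ with $\beta_j'\neq\beta_j$. For large $\Sigma$ we obtain a smooth map $\psi(\theta)=(\Sigma+D,\boldsymbol\beta',\boldsymbol\Delta')$ on an open subset of $\Omega$, with $\Phi\circ\psi=\Phi$. Wherever $d\Phi$ is injective, so is $d\psi$. By (A.2), $\psi$ is a diffeomorphism on a smaller open set. ∎

**Lemma A.3 (Stability).** *Suppose that $\mathcal N(\boldsymbol\beta)=\{0\}$ and that (3.1) has only the zero solution at $(\boldsymbol\beta,\boldsymbol\Delta)$. For every $C$ there is $c>0$ such that*
$$
\max_j\rho\big(A(\beta_j,\Delta_j')-D\big)\ge c\|D\|
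$$
*for all symmetric $D$ with $\|D\|\le C$ and all $\boldsymbol\Delta'$ in a neighbourhood of $\boldsymbol\Delta$.*

*Proof.* Otherwise there are $\boldsymbol\Delta^{(m)}\to\boldsymbol\Delta$ and bounded $D_m\ne0$ for which the left side is $o(\|D_m\|)$. Every limit point of $D_m$ solves (3.1), so $D_m\to0$.

For each $j$ there is $F_m=D_m+o(\|D_m\|)$ with $A(\beta_j,\Delta_j^{(m)})-F_m\in\mathcal C$. Write this quadratic form in the basis made of the first $p$ unit vectors and the columns of $V_j$. Its upper left block tends to $\Delta_j$, its off-diagonal block is $O(\|D_m\|)$, and its lower right block is $-V_j^\top F_mV_j$. The rank is at most $p$, so the Schur complement of the upper left block vanishes. It follows that $V_j^\top D_mV_j=o(\|D_m\|)$.

A limit point of $D_m/\|D_m\|$ is then a non-zero element of $\mathcal N(\boldsymbol\beta)$, which is a contradiction. ∎

### Proof of Theorem 4.1

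*Step 1: the noise.* Let $\mu_i=\mathsf EW_i$ and $M_I=\sum_{i\in I}\mu_i\mu_i^\top$. Then
$$
S_I=M_I+|I|\Sigma+E_I,\qquad E_I=\sum_{i\in I}\big(\mu_ie_i^\top+e_i\mu_i^\top+e_ie_i^\top-\Sigma\big).
$$
We use the following consequence of the maximal inequality of Rio (2017, Theorem 3.1). If centred variables $U_i$ have uniformly bounded moments of some order $s>2$, and $\sum_k\alpha(k)^{1-2/s}<\infty$, then $\mathsf E\max_{k\le m}(U_1+\dots+U_k)^2\le Cm$. The constant depends only on $s$ and these two bounds.

Apply this to the entries of $E_I$ with $s=2+\omega/2$. For every $a$,
$$
\mathsf E\max_{k\le m}\|E_{(a,a+k]}\|^2\le Cm, \tag{A.4}
$$
and the same holds in reversed time. In particular, $\chi_n:=n^{-1}\max_I\|E_I\|=O_{\mathsf P}(n^{-1/2})$. Inside a regime we have $M_I\in\mathcal C$. Hence $\mathscr Q_n\le\chi_n$ at the true covariance and changepoints.

*Step 2: the exceptional set.* Divide each $(\zeta_{j-1},\zeta_j]$ into $K$ equal parts. This divides each regime into $K$ *blocks* of indices. Choosing one block in each regime gives $K^K$ tuples of limiting design matrices. Let $\mathcal E$ be the union of their exceptional sets from Theorem 3.1(i), the exceptional set in (A.2), and the sets $\{\beta_j=\beta_{j+1}\}$.

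We also note a consequence of Assumption D. For each $h>0$, the eigenvalues of $\Delta_I$ are eventually bounded away from zero, uniformly over $|I|\ge hn$. Indeed, every such interval contains a cell of a fixed finite grid.

*Step 3: every good fit is close to the truth.* Let $L\le K$. Suppose that $\Gamma$ and the cuts $k_l$ give $\mathscr Q_n\le\eta_n$, where $\chi_n\le\eta_n\to0$. Put $D=\Gamma-\Sigma$. Since $\rho$ is 1-Lipschitz,
$$
\rho(M_I-|I|D)\le2n\eta_n\qquad\text{for every }I\text{ inside a fitted segment}. \tag{A.5}
$$
Applied to the longest segment, (A.5) bounds $\lambda_{\max}(D)$. Also, $D+\Sigma$ is positive semidefinite. Thus $\|D\|\le C$.

There are at most $K-1$ interior cuts, so every regime has a block $I_j$ lying inside a fitted segment. Therefore
$$
\max_j\rho\big(A(\beta_j,\Delta_{I_j})-D\big)\le C\eta_n. \tag{A.6}
$$
Lemma A.3, applied to the finitely many choices of blocks, gives $\|D\|\le C\eta_n$ for large $n$. By (A.5), $\rho(M_I)\le Cn\eta_n$ inside every fitted segment.

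Fix a small $h>0$ and let $I=(\tau_j-[hn],\tau_j+[hn]]$. In the positive semidefinite order,
$$
M_I\ge cn\,(B_jB_j^\top+B_{j+1}B_{j+1}^\top). \tag{A.7}
$$
Since $\beta_j\ne\beta_{j+1}$, the right side has rank at least $p+1$. So the $q$th smallest eigenvalue of $M_I$ is at least $cn$, and for large $n$ the interval $I$ must contain a cut. These $K-1$ intervals are disjoint. Hence $L=K$ and $|k_j-\tau_j|\le hn$ for all $j$.

*Step 4: the estimators.* By Step 1, $\mathsf P(\hat K\le K)\to1$. Step 3 with $\eta_n=n^{-1/3}$ excludes $\hat K<K$. Step 3 with $\eta_n$ a large multiple of $n^{-1/2}$ gives the claims on $\hat\Sigma$ and $\hat\tau_j$.

With probability tending to one, $J_j$ lies in regime $j$ and has length of order $n$. Then
$$
|J_j|^{-1}S_{J_j}-\hat\Sigma=A(\beta_j,\Delta_{J_j})+O_{\mathsf P}(n^{-1/2}),
$$
and $\Delta_{J_j}^{-1}$ is bounded. The claim on $\hat\beta_j$ follows.

*Step 5: the refit.* With probability tending to one, the search range of $\check\tau_j$ contains $\tau_j$ and lies within regimes $j$ and $j+1$. Moreover, $\hat H_j$ converges in probability to $V_jV_j^\top-V_{j+1}V_{j+1}^\top$.

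Let $I$ be the interval between $k$ and $\tau_j$. The criterion at $k$ exceeds its value at $\tau_j$ by at least
$$
\sum_{i\in I}\|(\beta_{j+1}-\beta_j)^\top Z_i\|^2-o_{\mathsf P}(1)|I|-C\|E_I\|,
$$
uniformly in $k$. Summing (A.4) over dyadic lengths shows that, for these intervals,
$$
\mathsf P\Big(\max_{|I|\ge m}\|E_I\|/|I|>x\Big)\le \frac{C}{x^2m}.
$$
By Assumption C, the excess is thus positive for all $|I|\ge m\ge m_0$, with probability at least $1-C/m-o(1)$. ∎

### Proof of Corollary 4.2

Let $v=V(\beta)$, where $\beta$ is the slope in the sample considered. For $\Gamma\in\{\Sigma,\hat\Sigma\}$ put $F_k=E_{(0,k]}-k(\Gamma-\Sigma)$. Then
$$
\lambda_k(\Gamma)-k=\lambda_{\min}\big(\Gamma^{-1/2}(M_{(0,k]}+F_k)\Gamma^{-1/2}\big),
$$
and $\max_k\|F_k\|=O_{\mathsf P}(\sqrt n)$.

Fix $h\in(0,1)$. For $k\ge hn$, the kernel of $M_{(0,k]}$ is spanned by $v$, and its other eigenvalues are at least $cn$. First-order perturbation of a simple eigenvalue, whose remainder is $O(\|F_k\|^2/n)$, gives
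$$
\lambda_k(\Gamma)-k=\frac{v^\top F_kv}{v^\top\Sigma v}+O_{\mathsf P}(1)
$$
uniformly in $k\ge hn$. For $k<hn$, both the left side and the fraction are at most $C\max_{k\le hn}\|F_k\|$ in absolute value. By (A.4), this maximum is $O_{\mathsf P}(\sqrt{hn})$, uniformly in $h$.

Letting $h\to0$, we obtain
$$
\lambda_k(\hat\Sigma)-\lambda_k(\Sigma)=-k\,\frac{v^\top(\hat\Sigma-\Sigma)v}{v^\top\Sigma v}+o_{\mathsf P}(\sqrt n)
$$
uniformly in $k$. A term linear in $k$ cancels from the contrasts. Reversed time is treated in the same way. ∎

**Lemma A.4 (Splitting a normal law).** *For every $\epsilon>0$ there are random vectors $\xi,\nu\in\mathbb R^p$ such that $\xi$ takes finitely many values and*
$$
\mathsf E\xi\xi^\top=I_p,\qquad\mathsf E(\nu\mid\xi)=0,\qquad\mathsf{Var}(\nu\mid\xi)=\epsilon I_p,\qquad\xi+\nu\sim\mathsf N(0,(1+\epsilon)I_p).
$$
*All conditional moments of $\nu$ are finite.*

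*Proof.* By taking independent coordinates, we may assume that $p=1$. Let $G=\mathsf N(0,1+\epsilon)$. Partition the line into finitely many intervals, with probabilities $\pi_m$, on which the conditional laws $G_m$ have variance below $\epsilon$. This is possible because the variance of a normal tail tends to zero as the tail recedes.

By continuity, $(1-s_m)G_m+s_mG$ has variance exactly $\epsilon$ for some $s_m\in(0,1)$. Mixing these laws with weights proportional to $\pi_m/(1-s_m)$ returns $G$. Draw from this mixture, let $\xi$ be the mean of the selected component, and let $\nu$ be the deviation from that mean. Then $\mathsf E\xi^2=(1+\epsilon)-\epsilon=1$. ∎

### Proof of Theorem 4.3

Let $\theta\in\Omega$, and choose $\epsilon$ so that all $\Sigma-\epsilon A_j$ are positive definite. Take independent copies $(\xi_i,\nu_i)$ from Lemma A.4. In regime $j$ put
$$
Z_i=\Delta_j^{1/2}\xi_i,\qquad e_i=B_j\Delta_j^{1/2}\nu_i+e_i^\circ, \tag{A.8}
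$$
where the $e_i^\circ\sim\mathsf N(0,\Sigma-\epsilon A_j)$ are independent of each other and of everything else.

Conditionally on $(\xi_i)$, the errors are independent and absolutely continuous, and they satisfy Assumption E with covariance $\Sigma$. The design does not depend on $\boldsymbol\beta$, and by the strong law it satisfies Assumption D almost surely. Unconditionally, the $W_i$ are independent with laws $\mathsf N(0,\Sigma+A_j)$. Their joint law $\mathsf P_\theta$ therefore depends on $\theta$ only through $\Phi(\theta)$.

Suppose that some sequence of estimators contradicts the theorem. Fix $\Sigma$, $\boldsymbol\Delta$ and $\epsilon$. For almost every sequence $(\xi_i)$, the estimators are then conditionally consistent under (A.8) at almost every $\boldsymbol\beta$ for which this $\epsilon$ is admissible. The set of pairs $((\xi_i),\boldsymbol\beta)$ where consistency holds is measurable. Fubini's theorem and dominated convergence give consistency under $\mathsf P_\theta$ for almost every such $\boldsymbol\beta$. Letting $\epsilon\to0$ along a sequence and using Fubini's theorem again, we obtain consistency under $\mathsf P_\theta$ for almost every $\theta\in\Omega$.

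If $K=K^*$, the map $\psi$ of Theorem 3.1(ii) preserves null sets. The estimators are thus consistent at both $\theta$ and $\psi(\theta)$ for some $\theta$. This is impossible, since the two laws agree and the coefficients differ.

If $K<K^*$, use the coordinates of Theorem 3.1(iii). For each $x$, consistency can hold for at most one $t$. It therefore holds only on a null subset of that neighbourhood, which is again a contradiction. ∎

### Proof of Remark 4.4

The codimension $\kappa_r$ in Lemmas A.1 and A.2 does not depend on the number of regressors. With exact regressors, the admissible $D$ of rank $r$ still form a set of dimension $m_r$. For $q=1$ we have $\kappa_r=1$, and $m_r$ may be replaced by the dimension of the given linear space. In both cases the counts proving Theorem 3.1(i) and (A.2) apply to the admissible $D$. Lemma A.3 and the proof of Theorem 4.1 need only these $D$, and they do not use the invertibility of $\Sigma$. ∎

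### Proof of Theorem 5.1

The set $\mathcal C$ is invariant under congruence, so
$$
\rho(GMG^\top)\le\|G\|^2\rho(M). \tag{A.9}
$$
Replacing $Y_i$ by $Y_i-\beta_0^\top X_i$, and transforming $\Sigma$ and $\hat\Sigma$ accordingly, therefore changes (A.5) and (A.6) only by constant factors. It shifts both $\hat\beta_j$ and $\beta_j$ by $-\beta_0$. We may thus take $\beta_0=0$. We write $\delta=\delta_n$ and note that $K>N$.

*Part (i), Step 1: a uniform genericity statement.* For a positive definite $\Delta$ and a symmetric $d\times d$ matrix $T\ne0$, put
$$
\Delta'=\Delta-T_{11},\qquad\mu=\lambda_{\min}(\Delta'),\qquad g(x)=\Delta x-T_{12}.
$$
Let $u$ be the lexicographically largest unit eigenvector of $\Delta'$ for $\mu$, and let $\ell(x)=u^\top g(x)$. If $\mu\le0$, put $f=1$. Otherwise put
$$
\begin{aligned}
f(x)&=x^\top\Delta x-T_{22}-g(x)^\top\Delta'^{-1}g(x)\\
&=-x^\top\Delta\Delta'^{-1}T_{11}x+2x^\top\Delta\Delta'^{-1}T_{12}-T_{22}-T_{21}\Delta'^{-1}T_{12}.
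\end{aligned}\tag{A.10}
$$
Both $\ell$ and $f$ are non-zero polynomials on $\mathbb R^p$. We measure polynomials by the Euclidean norm of their coefficients.

For a tuple $\boldsymbol\Delta$, let $\ell_j,f_j$ be the polynomials belonging to $(\Delta_j,T)$. Let $\mathcal X(\boldsymbol\Delta)$ be the closure of the set of tuples $(\ell_j/\|\ell_j\|,\,f_j/\|f_j\|)_{j\le K}$ as $T$ varies. These sets form a bounded semialgebraic family of compact sets, each of dimension at most $N$. Define
$$
\gamma(b,\boldsymbol\Delta)=\min_{(\bar\ell_j,\bar f_j)_j\in\mathcal X(\boldsymbol\Delta)}\ \max_j|\bar\ell_j(b_j)\bar f_j(b_j)| .
$$
We claim that
$$
\lim_{c\downarrow0}\ \sup_{\boldsymbol\Delta}\ \pi\{b:\gamma(b,\boldsymbol\Delta)<c\}=0. \tag{A.11}
$$

Suppose that this fails along sequences $c_m\to0$ and $\boldsymbol\Delta^{(m)}$. Pass to a subsequence along which $\mathcal X(\boldsymbol\Delta^{(m)})$ converges in the Hausdorff metric to a set $\mathcal X_\infty$. We use a result of Lion and Speissegger (2004), in the form given by Zell (2005, Proposition 6 of the arXiv version): every Hausdorff limit of compact fibres of a bounded semialgebraic family is the limit, as $t\downarrow0$, of a semialgebraic family of such fibres indexed by $t\in(0,1)$.

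The total space of this one-parameter family has dimension at most $N+1$, and $\mathcal X_\infty\times\{0\}$ is the part of its frontier over $t=0$. So $\mathcal X_\infty$ is semialgebraic of dimension at most $N$.

For each $b$, the numbers $\gamma(b,\boldsymbol\Delta^{(m)})$ converge to the corresponding minimum $\gamma_\infty(b)$ over $\mathcal X_\infty$. Every product $\bar\ell_j\bar f_j$ is a non-zero polynomial. Hence $\{\gamma_\infty=0\}$ has dimension at most $N+K(p-1)<Kp$, and it is $\pi$-null. Dominated convergence gives $\pi\{\gamma(b,\boldsymbol\Delta^{(m)})<c_m\}\to0$. This contradiction proves (A.11).

*Step 2: the covariance.* The design does not depend on $b$. By (A.4) and (A.11), the following hold with probability as close to one as desired, for suitable constants and uniformly over $\mathcal P_n$:

- $\chi_n\le Cn^{-1/2}$;
- $\|b_j-b_{j+1}\|\ge c$ for all $j<K$;
- $\gamma(b,(\Delta_{I_1},\dots,\Delta_{I_K}))\ge c$ for all $K^K$ choices of blocks.

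We work on this event. Put $D=\hat\Sigma-\Sigma$, $G=\operatorname{diag}(I_p,\delta^{-1})$ and $T=GDG$. The derivation of $\|D\|\le C$, (A.5) and (A.6) applies with $\eta_n=Cn^{-1/2}$. We show that $\|T\|\le Cr_n$, and we may assume that $T\ne0$.

Take the blocks that appear in (A.6). Since $b$ is bounded, there is an index $j$ with
$$
|\ell_j(b_j)|\ge c\|\ell_j\|\ge c/\Lambda\qquad\text{and}\qquad|f_j(b_j)|\ge c\|f_j\| .
$$
Fix this $j$, write $\Delta=\Delta_{I_j}$ and $g=g(b_j)$, and drop the index from $\ell$ and $f$. We have
$$
A(\delta b_j,\Delta)-D=\begin{pmatrix}\Delta'&\delta g\\ \delta g^\top&w\end{pmatrix},\qquad w=\delta^2b_j^\top\Delta b_j-D_{22},
$$
and both $w$ and $\Delta'$ are bounded. By (A.6), the smallest eigenvalue $\lambda$ of this matrix satisfies $|\lambda|\le Cn^{-1/2}=C\delta^2r_n$.

Subtracting $\lambda I_d$ leaves a positive semidefinite matrix, so
$$
\delta^2\ell(b_j)^2\le(\mu-\lambda)(w-\lambda).
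$$
Since $r_n\to0$, this gives $\mu\ge c\delta^2$ and $|\lambda|/\mu\to0$. The same matrix is singular, and therefore
$$
w-\lambda=\delta^2g^\top(\Delta'-\lambda I_p)^{-1}g .
$$
Replacing $(\Delta'-\lambda I_p)^{-1}$ by $\Delta'^{-1}$ changes the right side by a relative error of at most $|\lambda|/\mu$. Hence $\delta^2|f(b_j)|\le C|\lambda|/\mu$, and so
$$
\|f\|\le Cr_n/\mu .
$$

At $x=\Delta^{-1}u$, the quadratic part of $f$ equals $u^\top\Delta^{-1}u-1/\mu$. Thus $\|f\|\ge c/\mu-C$. Together with $r_n\to0$, the two bounds force $\mu\ge c$, and then $\|f\|\le Cr_n$. Reading off the quadratic, linear and constant coefficients in (A.10), in that order, gives $\|T\|\le Cr_n$. In particular,
$$
\|D\|\le Cr_n,\qquad\|D_{12}\|\le C\delta r_n .
$$

*Step 3: the coefficients.* By (A.5), (A.9) and Step 2, $\rho(GM_IG)\le Cnr_n$ inside every fitted segment. The matrix $GM_IG$ is the matrix $M_I$ of the model with slopes $b_j$. The argument at (A.7), with $h=2h_0$, therefore gives $|\hat\tau_j-\tau_j|\le2h_0n$ for large $n$. So $J_j$ lies in regime $j$ and $|J_j|\ge h_0n$. Since $n^{-1/2}\le\delta r_n$,
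$$
\hat\beta_j=\{\Delta_{J_j}+O(r_n)\}^{-1}\{\delta\Delta_{J_j}b_j+O(\delta r_n)\}=\beta_j+O(\delta r_n).
$$

*Part (ii).* Let $t=c_1\min(1,r_n)$, with $c_1\le1/2$ small. Consider two models in which $b\sim\pi$ and, given $b$, the data have the normal law $\mathsf P_\theta$.

- In model 0, $\Sigma=I_d$ and $\Delta_j=I_p$. Put $x=b$.
- In model 1, $\Sigma=\operatorname{diag}((1-t)I_p,1)$ and $\Delta_j=(1+t)I_p$. Put $x=(1+t)b$.

Dilations act continuously on $L^1$, so the two laws of $x$ are close in total variation when $c_1$ is small. Given $x$, the covariance matrices in regime $j$ are
$$
\begin{pmatrix}2I_p&\delta x_j\\ \delta x_j^\top&1+\delta^2\|x_j\|^2\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}2I_p&\delta x_j\\ \delta x_j^\top&1+\delta^2\|x_j\|^2/(1+t)\end{pmatrix}.
$$
Their eigenvalues are at least $1/2$, and they differ by $O(t\delta^2)$. The Kullback–Leibler divergence between the two samples is thus at most $Cnt^2\delta^4\le Cc_1^2$. By Pinsker's inequality, for small $c_1$ the two joint laws of $x$ and the data are within $1/5$ in total variation.

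The two values of $\Sigma$ are at distance $t$. The two values of $\beta_j$ are $\delta x_j$ and $\delta x_j/(1+t)$. For a suitable $c$, they are at distance at least $c\delta t$ with probability at least $9/10$ under model 0. An estimator cannot be strictly within half the distance of both values. For either target, the probabilities of an error of at least half the stated distance therefore sum, over the two models, to at least $1-1/5-1/10$. One of them is at least $7/20$.

Finally, apply (A.8) with a fixed small $\epsilon$. It writes each of the two models as a mixture over $(\xi_i)$, which is independent of $b$. For large $\Lambda$, the law of large numbers shows that the conditional model belongs to $\mathcal P_n$ with probability tending to one. The supremum over $\mathcal P_n$ is therefore at least $7/20-o(1)$. ∎

## References

Bai, J. (1997) Estimating multiple breaks one at a time. *Econometric Theory*, **13**, 315–352.

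Bekker, P. A. and ten Berge, J. M. F. (1997) Generic global identification in factor analysis. *Linear Algebra Appl.*, **264**, 255–263.

Ben-Moshe, D. (2021) Identification of linear regressions with errors in all variables. *Econometric Theory*, **37**. arXiv:1404.1473.

Bochnak, J., Coste, M. and Roy, M.-F. (1998) *Real Algebraic Geometry*. Berlin: Springer.

Boutin, M. and Kemper, G. (2023) Global positioning: the uniqueness question and a new solution method. arXiv:2310.09261.

Carlini, E., Catalisano, M. V. and Geramita, A. V. (2012) Subspace arrangements, configurations of linear spaces and the quadrics containing them. *J. Algebra*, **362**, 70–83. arXiv:0909.3802.

Frick, K., Munk, A. and Sieling, H. (2014) Multiscale change point inference. *J. R. Statist. Soc.* B, **76**, 495–580.

Gleser, L. J. (1981) Estimation in a multivariate "errors in variables" regression model: large sample results. *Ann. Statist.*, **9**, 24–44.

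Kukush, A., Markovsky, I. and Van Huffel, S. (2007) Estimation in a linear multivariate measurement error model with a change point in the data. *Comput. Statist. Data Anal.*, **52**, 1167–1182.

Lion, J.-M. and Speissegger, P. (2004) A geometric proof of the definability of Hausdorff limits. *Selecta Math.*, **10**, 377–390.

Nussbaum, M. (1977) Asymptotic optimality of estimators of a linear functional relation if the ratio of the error variances is known. *Math. Operationsforsch. Statist. Ser. Statist.*, **8**, 173–198.

Paulraj, A. and Kailath, T. (1986) Eigenstructure methods for direction of arrival estimation in the presence of unknown noise fields. *IEEE Trans. Acoust. Speech Signal Process.*, **34**, 13–20.

Pešta, M. (2019) Changepoint in linear relations. arXiv:1908.10628.

Reiersøl, O. (1950) Identifiability of a linear relation between variables which are subject to error. *Econometrica*, **18**, 375–389.

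Rigobon, R. (2003) Identification through heteroskedasticity. *Rev. Econ. Statist.*, **85**, 777–792.

Rio, E. (2017) *Asymptotic Theory of Weakly Dependent Random Processes*. Berlin: Springer.

Rothenhäusler, D., Bühlmann, P. and Meinshausen, N. (2019) Causal Dantzig: fast inference in linear structural equation models with hidden variables under additive interventions. *Ann. Statist.*, **47**, 1688–1722.

Wald, A. (1940) The fitting of straight lines if both variables are subject to error. *Ann. Math. Statist.*, **11**, 284–300.

Zell, T. (2005) Topology of definable Hausdorff limits. *Discrete Comput. Geom.*, **33**, 423–443. arXiv:math/0307369.
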